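# Holding Out: Discount Allocation in Social Networks When Users Wait for a Better Offer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive discount allocation in social networks when users are strategic. The greedy policy of Tang and Yuan raises its offers step by step. With small discounts it reaches about $1-1/e$ of the cascade of a policy that knows every user's price, provided that users take the first acceptable offer. Why would they, if a better one is on its way? We let users play a Bayes–Nash equilibrium, with private and arbitrarily correlated prices, a public history and a budget that must always hold. We assume only one refinement: a user who is willing to accept the largest discount never refuses it. We show that the ratio of the greedy policy can then be arbitrarily close to zero. We repair it by changing one rule: after each acceptance, forget all rejections and start again from the lowest offers. This changes nothing for non-strategic users. When the largest discount is small relative to the budget and the menu of discounts is fine, the new policy achieves $\frac12-o(1)$ of the full-information optimum in every equilibrium, on every network, without knowing the prior. For menus of wide range, no deterministic policy that does not know the prior can guarantee more than $\frac12+o(1)$.

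## 1. Introduction

A firm that launches a product on a social network often pays a few users, in the form of discounts, to adopt it first. It rarely knows how much each of them needs. Tang and Yuan (2016) found a simple way around this. Their greedy policy makes offers in decreasing order of influence per dollar, and a rejected offer costs nothing. Every user therefore ends up being paid exactly the least she would take, and the policy behaves as if it had known all these amounts in advance.

This argument needs each user to accept the first offer that is good enough. Yet the policy rewards anyone who refuses, since her next offer is higher. What does the firm get when users understand this? And what should it do about it?

We answer both questions in the model of Tang and Yuan, with the independent cascade model and a hard budget. Each user knows her own threshold and may know something about the others. She sees the campaign unfold and maximizes her expected surplus. The benchmark is the best adaptive policy that knows all thresholds and pays only those. Let $d_1$ and $d_m$ be the smallest and largest discounts, $\kappa=d_m/d_1$, and $B$ the budget. Throughout, a user who is willing to accept $d_m$ does so, which is weakly dominant.

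- **The greedy policy can fail completely.** With correlated thresholds it has equilibria with ratio $2/(1+\sqrt\kappa)$, however large the budget and however fine the menu (Theorem 1). Its offers never come down, so it cannot profit when it learns that many users are cheap.
- **Restarting restores one half.** Our policy returns to the top of its list after every acceptance. Let $0<\eta\le1/10$. Suppose that $d_m\le\eta^2B$ and that consecutive discounts differ by a factor of at most $1+\eta^2/(3\ln(\kappa/\eta))$. Then every equilibrium achieves at least $\frac12-18\eta$ of the benchmark (Theorem 2). The bound does not depend on the size of the network, the size of a single cascade, or the prior.
- **One half is optimal for deterministic policies.** Suppose that $B$ is a multiple of $d_m$. Every deterministic policy that does not know the prior has an equilibrium with ratio at most $1/(2-1/\kappa-d_m/B)$ (Theorem 3).

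The main idea is that users who hold out are all waiting for the same money. A user turns down a profitable offer only if she expects at least as much later, and these expectations add up to at most the remaining budget. The difficulty is that this holds only on average, given what the public knows. An acceptance may reveal that the firm has just overpaid by a large factor. We show that such surprises waste only a small part of the budget.

To the best of our knowledge, this is the first equilibrium guarantee for an adaptive discount policy. We do not settle the best ratio for randomized policies, and our positive result does not cover coarse menus, large discounts or secret offers.

## 2. Related Work

The first related topic is adaptive influence maximization. Kempe et al. (2003) introduced the seed selection problem, and Golovin and Krause (2011) analyzed adaptive greedy selection through adaptive submodularity. Our Lemma 1 is their diminishing-returns argument. Tang and Yuan (2016) added hidden thresholds and payment upon acceptance, and proved the ratio $1-e^{-(B-d_m)/B}$. Tang (2018) limits the number of offers. Users in these works do not look ahead.

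The second topic is procurement from strategic agents under a budget. Singer (2010) introduced truthful budget-feasible mechanisms and later applied them to influence (Singer 2012). In large markets, Anari et al. (2014) obtain the optimal ratio $1-1/e$ for additive values, and $1/2$ in exponential time for submodular values. Jalaly and Tardos (2018) obtain $1/2.58$ in polynomial time. These large-market mechanisms collect sealed bids and choose a set without feedback. Singla and Krause (2013) give a constant-factor truthful mechanism for an adaptive objective. Waiting can also be prevented by making one offer per agent, either with a known prior (Balkanski and Hartline 2016) or in random order (Charalampopoulos et al. 2025).

We keep the repeated offers and analyze their equilibria. Lucier and Borodin (2010) did this for one-shot greedy auctions. The closest result we know is by Anagnostides et al. (2026). For a one-shot rule that pays for marginal contributions, they bound the optimum by twice the value of a pure equilibrium plus the value of the best single agent. Our game is sequential, with incomplete information and random cascades. In other settings, sequential auctions can have very inefficient equilibria (Paes Leme et al. 2012, Feldman et al. 2013). Counting the surprises of a public belief, as we do in Lemma 5, is an idea from the theory of reputation (Fudenberg and Levine 1992, Gossner 2011). The instance in Theorem 3 adapts the standard example showing that a uniform price loses a factor of two.

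## 3. Network Model and Diffusion Process

The network is a directed graph $G=(V,E)$ with $n$ users. The menu is $\mathcal D=\{d_1<\dots<d_m\}$, with $d_1>0$, and the budget is $B\ge d_m$. We write

$$\kappa=d_m/d_1,\qquad \beta=d_m/B,$$

and we let $\epsilon>0$ satisfy $d_{i+1}\le(1+\epsilon)d_i$ for all $i$. The campaign alternates between two stages.

- **Seeding stage.** Each user $v$ has a *type*, which consists of a threshold $c_v\in\mathcal D\cup\{\infty\}$ and any other private information. The types are drawn from an arbitrary joint prior with finite support. Probing the pair $\langle v,d\rangle$ means offering $d$ to $v$. If she accepts, she becomes a seed and $d$ is deducted from the budget. A rejection costs nothing.
- **Diffusion stage.** Each edge $(u,v)$ is live with probability $p_{uv}$, independently of the other edges and of the types. A new seed influences every user she can reach along live edges. The states of all edges leaving influenced users are then revealed.

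For a set $A$ of influenced users, $\Delta(v\mid A)$ is the expected number of users reachable from $v$ in $G[V\setminus A]$. It is $0$ for $v\in A$, and it can only decrease as $A$ grows. Like Tang and Yuan, we treat $\Delta$ as given by an oracle.

The *history* lists all offers, answers and revealed edges so far. It is public. A *policy* maps each history to the next offer or to a decision to stop. It makes finitely many offers and never exceeds the budget. The firm commits to its policy in advance.

## 4. Problem Formulation

### 4.1. Myopic Setting

A *myopic* user accepts $d$ exactly when $d\ge c_v$. This is the setting of Tang and Yuan (2016). Their policy $\pi^{\rm greedy}$ repeatedly probes an affordable pair that maximizes $\Delta(v\mid A)/d$, and it discards a pair for good once that pair is rejected. We break ties by a fixed order of the users.

The benchmark $\pi^*$ knows all types. It may seed any user with a finite threshold by paying $c_v$. It observes each cascade before its next choice and spends at most $B$ in every realization. Let $\mathrm{OPT}$ be the largest expected number of users that such a policy can influence.

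### 4.2. Strategic Setting

A strategic user earns $d-c_v$ if she accepts $d$, and $0$ if she never accepts. Her strategy gives her probability of accepting as a function of her type and the history. Our analysis uses two properties of a strategy profile.

**Definition 1 (Ceiling Condition).** A user with a finite threshold always accepts $d_m$. A user with an infinite threshold never accepts.

**Definition 2 (Waiting Condition).** Suppose that, with positive probability, user $v$ has a given type and rejects $d$ at a given history. Then $d-c_v$ is at most the expected discount that she receives later, conditional on this event.

By an *equilibrium* we mean a Bayes–Nash equilibrium that satisfies the ceiling condition.

**Claim 1.** *Equilibria exist, and every equilibrium satisfies the waiting condition.*

*Proof:* The moves prescribed by the ceiling condition are optimal whatever the other users do. After fixing them we have a finite game with perfect recall, which has an equilibrium. If the waiting condition failed, the user would gain by accepting at that history, because her payoff never exceeds the discount she receives. $\Box$

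Myopic users satisfy both conditions as well. Let $f(\pi,\sigma)$ be the expected number of users influenced by policy $\pi$ under profile $\sigma$. The Strategic Discount Allocation problem is the following.

> **SDA:** Without knowing the prior, choose a policy $\pi$ that maximizes the least value of $f(\pi,\sigma)/\mathrm{OPT}$ over all priors and all equilibria $\sigma$.

As a toy example, take three isolated users $a,b,c$ with thresholds $1,1,3$. Let $\mathcal D=\{1,2,3\}$ and $B=6$. With myopic users, $\pi^{\rm greedy}$ seeds all three for a total of $5$. With strategic users, $a$ and $b$ hold out for $3$ each, and the budget is gone before $c$ can be seeded.

## 5. Greedy Policy in the Strategic Setting

The loss can be much larger than in the toy example.

**Theorem 1.** *Let $q\ge2$ and $k\ge1$ be integers. Let $\mathcal D$ be any menu with $d_1=1$, $d_m=q^2$ and $q\in\mathcal D$, and let $B=kq^2$. There are a network, a correlated prior and an equilibrium $\sigma$ with*

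$$f(\pi^{\rm greedy},\sigma)=\frac{2}{1+q}\,\mathrm{OPT}.$$

*Proof:* All users are isolated, so the policy offers $d_1$ to everyone, then $d_2$, and so on. The first $kq+1$ users are *insiders*, and there are $B$ further *ordinary* users. Each user knows only her own threshold. There are two scenarios.

- With probability $q/(B+q)$ the product is a *hit*. All insiders have threshold $q$ and all ordinary users have threshold $1$.
- Otherwise it is a *flop*. One uniformly random ordinary user has threshold $1$, and everyone else has threshold $\infty$.

Let insiders be myopic, and let an ordinary user with threshold $1$ accept only $q^2$. In a hit, the first $kq$ insiders accept $q$ and exhaust the budget. In a flop, the one interested user receives $q^2$.

We check that this is an equilibrium. An insider who rejects $q$ gains nothing, since the other $kq$ insiders exhaust the budget. An ordinary user with threshold $1$ assigns probability $1/(1+q)$ to a flop, so she expects $(q^2-1)/(1+q)=q-1$. While the offers are below $q$, the history tells her nothing, and accepting would earn less than $q-1$. An offer of at least $q$ reaches her only in a flop, and then waiting for $q^2$ is best.

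The policy seeds $kq=B/q$ users in a hit and one in a flop, for an expected cascade of $2B/(B+q)$. The benchmark seeds $B$ users in a hit and one in a flop, so $\mathrm{OPT}=(q+1)B/(B+q)$. $\Box$

## 6. Strategic Discount Allocation Problem

### 6.1. Restarting Greedy Policy

#### 6.1.1. Policy Description

Our policy works in rounds. Each round goes through the greedy list from the top and ends at the first acceptance.

> **Algorithm 1** (Restarting Greedy Policy $\pi^{\rm restart}$)
>
> 1. Set $A\leftarrow\emptyset$ and $r\leftarrow B$.
> 2. List all pairs $\langle v,d\rangle$ with $v\notin A$ and $d\le r$, including those rejected earlier, in decreasing order of the ratio $\Delta(v\mid A)/d$.
> 3. Probe the pairs in this order until one is accepted. If none is accepted, stop.
> 4. Deduct the accepted discount from $r$, observe the cascade, update $A$, and go to step 2.

The policy makes $O(n^2m)$ probes. A myopic user rejects again whatever she rejected before. So with myopic users, $\pi^{\rm restart}$ seeds the same users at the same discounts as $\pi^{\rm greedy}$ and keeps its guarantee.

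In the instance of Theorem 1, the first insider to accept reveals a hit. The next round starts again at $d_1$, and the ordinary users must now compete for the budget.

#### 6.1.2. Performance Analysis

Fix $0<\eta\le1/10$ and assume

$$\beta\le\eta^2,\qquad \epsilon\le\frac{\eta^2}{3\ln(\kappa/\eta)}.\tag{1}$$

For any $d_1$ and $d_m$, a sufficiently fine geometric menu meets the second condition. Put $L=\lceil 2\ln(\kappa/\eta)/\ln(1+\eta)\rceil$. Since $\ln(1+\eta)\ge0.95\eta$, we have $L+1\le2.2\ln(\kappa/\eta)/\eta$. Hence

$$(1+\eta)^L\ge1+\kappa^2/\eta,\qquad (1+\epsilon)^{L+1}\le1+\eta.\tag{2}$$

Fix a profile $\sigma$ that satisfies the ceiling and waiting conditions, and write $f=f(\pi^{\rm restart},\sigma)$. Run an optimal $\pi^*$ separately, on the same types and live edges. Let $S^*$ be its seeds and $A^*$ the users it influences.

At any moment of our campaign, let $Z=|A^*\setminus A|$. This quantity never increases. For a history $H$, define the *shortfall*

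$$X(H)=\mathbb E[Z\mid H].$$

A round is *full* if it starts with $r\ge d_m$. We analyze only full rounds, since later rounds can only add to the cascade. A *purchase* is an acceptance in a full round. The *winning ratio* $\rho$ of a round is the ratio of the accepted pair, or $0$ if no pair is accepted.

**Lemma 1.** *Let $H$ be a history within a round, and let $A$ be the set of users influenced before that round. Then*

$$X(H)\le\mathbb E\Big[\sum_{v\in S^*}\Delta(v\mid A)\ \Big|\ H\Big].$$

*Proof:* Condition on $H$ and the types. No live edge leaves $A$, and the edges out of $V\setminus A$ still have their prior distribution. Suppose that $\pi^*$ seeds $v$ after having influenced $A'$. The users newly added to $A^*\setminus A$ are those reachable from $v$ in $G[V\setminus(A\cup A')]$. Neither policy has seen these edges, so the expected number of such users is $\Delta(v\mid A\cup A')\le\Delta(v\mid A)$. Sum over the steps of $\pi^*$. $\Box$

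**Lemma 2.** *Suppose that a full round has winning ratio $\rho$. Every user with a finite threshold has $\Delta(v\mid A)\le\rho d_m$ in this round and in all later ones. When the probing of this round ends, the shortfall is at most $\kappa\rho B$.*

*Proof:* A user with a finite threshold and $\Delta(v\mid A)>\rho d_m$ would have been offered $d_m$ before the round ended, and would have accepted. The second statement follows from Lemma 1, because $|S^*|\le B/d_1$. $\Box$

The next lemma is the only place where we use the waiting condition. Fix the history $H$ at the start of a full round with remaining budget $r$. Let

$$Q(\tau)=\Pr[\rho<\tau\mid H]$$

be the probability that all pairs with ratio at least $\tau$ are rejected.

**Lemma 3.** *For every $\tau>0$,*

$$\mathbb E\big[Z\,\mathbf 1_{\rho<\tau}\mid H\big]\le(1+\epsilon)\,\tau\,(B+r)\,Q\big((1+\epsilon)\tau\big).$$

*Proof:* All expectations below are conditional on $H$. Write $\Delta_v=\Delta(v\mid A)$. Let $M$ be the set of users with $\tau d_1\le\Delta_v<\tau d_m$. For $v\in M$, let $d^v$ be the largest discount with $\Delta_v/d^v\ge\tau$. Then $d^v<d_m$, so

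$$\tau\le\Delta_v/d^v<(1+\epsilon)\tau.\tag{3}$$

Suppose that $\rho<\tau$, and take $v\in S^*$. Lemma 2 gives $\Delta_v<\tau d_m$. If $v\notin M$, then $\Delta_v<\tau d_1\le\tau c_v$. If $v\in M$, then (3) gives $\Delta_v\le(1+\epsilon)\tau\big(c_v+(d^v-c_v)^+\big)$. Since $\sum_{v\in S^*}c_v\le B$, Lemma 1 yields

$$\mathbb E[Z\mathbf 1_{\rho<\tau}]\le(1+\epsilon)\tau\Big(B\,Q(\tau)+\sum_{v\in M}\mathbb E\big[(d^v-c_v)^+\mathbf 1_{\rho<\tau}\big]\Big).\tag{4}$$

Let $F_v$ be the event that $\langle v,d^v\rangle$ is probed and rejected in this round. By (3),

$$\{\rho<\tau\}\subseteq F_v\subseteq\{\rho<(1+\epsilon)\tau\}.$$

Let $P_v\ge0$ be the discount that $v$ eventually receives. Given $H$, only one history leads to the probe $\langle v,d^v\rangle$ in this round. Applying the waiting condition to each type of $v$ at that history gives

$$\mathbb E\big[(d^v-c_v)^+\mathbf 1_{F_v}\big]\le\mathbb E\big[P_v\mathbf 1_{F_v}\big].$$

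We always have $\sum_{v\in M}P_v\le r$. So the sum in (4) is at most $rQ((1+\epsilon)\tau)$. Finally, $Q(\tau)\le Q((1+\epsilon)\tau)$. $\Box$

Lemma 3 is strongest where $Q$ changes slowly. Define the levels $\tau_i=(1+\epsilon)^{-i}$ for $i\in\mathbb Z$. A round *passes* level $i$ if $\rho<\tau_i$. Level $i$ is *calm* for the round if

$$Q(\tau_i)>0\quad\text{and}\quad Q(\tau_{i-1})\le(1+\eta)Q(\tau_i).$$

Which levels are calm is determined by $H$, and all levels above the largest listed ratio are calm. The *checkpoint* of a purchase is the last calm level passed in its round. A purchase with checkpoint $i$ is *late* if $\rho<\tau_{i+L}$, and *timely* otherwise.

Number the purchases $j=1,\dots,T$. For purchase $j$ we use the following notation.

- $a_j$ is the discount paid and $\rho_j$ is the winning ratio. Its expected new cascade is $a_j\rho_j$, so $\mathbb E\sum_ja_j\rho_j\le f$.
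- $b_j=B+r$, where $r$ is the budget left just before the purchase. We set $b_{T+1}=b_T-a_T$, or $2B$ if $T=0$. Thus $b_1=2B$, $b_{j+1}=b_j-a_j$, and every $b_j$ lies in $[B,2B]$.
- $X_j^-$ is the shortfall at the moment its checkpoint is passed.
- $X_j$ is the shortfall just after the acceptance, before the cascade.

If a timely purchase has checkpoint $i$, then Lemma 3 and (2) give

$$X_j^-\le(1+\epsilon)(1+\eta)\tau_ib_j\le(1+\eta)^2\rho_jb_j.\tag{5}$$

We would like a similar bound on $X_j$ for every purchase. It can fail because the purchase is late, or because the acceptance itself raises the shortfall. The next two lemmas bound these two effects.

**Lemma 4.** $\displaystyle\mathbb E\sum_{j\ \mathrm{late}}a_jX_j\le\eta Bf.$

*Proof:* Fix the history at the start of a full round. Fix a calm level $i$ that is the checkpoint of a late purchase with positive probability. Then $Q(\tau_{i+L})>0$, and none of the levels $i+1,\dots,i+L$ is calm. By (2),

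$$Q(\tau_i)\ge(1+\eta)^LQ(\tau_{i+L})\ge(1+\kappa^2/\eta)\,Q(\tau_{i+L}).$$

By Lemma 2, late purchases with checkpoint $i$ contribute at most

$$d_m\cdot\kappa\tau_{i+L}B\cdot Q(\tau_{i+L})=d_1\kappa^2\tau_{i+L}B\,Q(\tau_{i+L})$$

to the expectation of $a_jX_j$ in this round.

Purchases with $\tau_{i+L}\le\rho<\tau_i$ also have checkpoint $i$. They contribute at least

$$d_1\tau_{i+L}\big(Q(\tau_i)-Q(\tau_{i+L})\big)\ge d_1\kappa^2\tau_{i+L}\,Q(\tau_{i+L})/\eta$$

to the expectation of $a_j\rho_j$. The first contribution is therefore at most $\eta B$ times the second. Sum over all levels and rounds. $\Box$

**Lemma 5.** $\displaystyle\mathbb E\sum_{j\ \mathrm{timely}}a_j\big(X_j-(1+\eta)^3\rho_jb_j\big)^+\le\frac{15\,d_m}{\eta}\,\mathrm{OPT}.$

*Proof:* Record the shortfall at the start of each full round, whenever a calm level is passed, and when the probing of the round ends. These moments are stopping times of the public history, and $Z$ never increases. So the recorded values form a nonnegative supermartingale that starts at $\mathrm{OPT}$. In this sequence $X_j$ directly follows $X_j^-$.

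For $x>0$ and $y\ge0$, define

$$D(x,y)=\frac{(\sqrt y-\sqrt x)^2}{2\sqrt x}=\sqrt x-\sqrt y+\frac{y-x}{2\sqrt x},$$

and put $D(0,0)=0$. If $x$ is the current value and $y$ is the next one, the supermartingale property gives $\mathbb E[D(x,y)]\le\sqrt x-\mathbb E[\sqrt y]$.

Let $J$ be the first purchase with $X_J>\rho_JB$. Earlier purchases contribute nothing to the sum in the lemma, and if there is no such purchase the sum is zero. Telescoping from $J$ onward gives

$$\mathbb E\Big[\sum_{j>J}D(X_j^-,X_j)\ \Big|\ \text{history up to acceptance }J\Big]\le\sqrt{X_J}.\tag{6}$$

Now take a timely purchase $j>J$ whose term is positive. Let $\bar X=(1+\eta)^2\rho_jb_j$ and $z=\sqrt{X_j/\bar X}$. Then $z>\sqrt{1+\eta}$, and hence

$$\frac{z+1}{z-1}\le\frac{(1+\sqrt{1+\eta})^2}{\eta}\le\frac{4.2}{\eta}.$$

By (5) we have $X_j^-\le\bar X<X_j$, so

$$D(X_j^-,X_j)\ge D(\bar X,X_j)=\tfrac12\sqrt{\bar X}\,(z-1)^2.$$

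Using $\bar X\le2.42\,\rho_jB$, we obtain

$$X_j-\bar X=\bar X(z-1)^2\,\frac{z+1}{z-1}\le\frac{8.4}{\eta}\sqrt{\bar X}\,D(X_j^-,X_j)\le\frac{14}{\eta}\sqrt{\rho_jB}\,D(X_j^-,X_j).$$

The user seeded at purchase $j$ has a finite threshold. Applying Lemma 2 to the round of $J$ gives $a_j\rho_j\le\rho_Jd_m$. Together with $a_j\le d_m$, this implies

$$a_j\sqrt{\rho_jB}\le d_m\sqrt{\rho_JB}\le d_m\sqrt{X_J}.$$

So the term of $j$ is at most $(14/\eta)\,d_m\sqrt{X_J}\,D(X_j^-,X_j)$. By (6), the terms after $J$ have conditional expected sum at most $(14/\eta)\,d_mX_J$. The term of $J$ itself is at most $d_mX_J$. Finally, $\mathbb E[X_J\mathbf 1_{J\text{ exists}}]\le\mathrm{OPT}$ by optional stopping. $\Box$

**Theorem 2.** *Let $0<\eta\le1/10$ and assume (1). For every network, every prior and every profile $\sigma$ that satisfies the ceiling and waiting conditions, in particular for every equilibrium,*

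$$f(\pi^{\rm restart},\sigma)\ge\Big(\frac12-18\eta\Big)\,\mathrm{OPT}.$$

*Proof:* Define the weights

$$\omega_j=\frac B{b_{j+1}}-\frac B{b_j}=\frac{Ba_j}{b_jb_{j+1}}\quad(1\le j\le T),\qquad \omega_{T+1}=1-\frac B{b_{T+1}}.$$

They are nonnegative and sum to $1/2$ in every realization. Also $\omega_j\le a_j/B$ for $j\le T$.

Let $N_j$ and $Z_j$ be the values of $|A|$ and $Z$ after $j-1$ purchases and their cascades. Since $|A^*|\le N_j+Z_j$ for every $j$,

$$\tfrac12\,\mathrm{OPT}\le\mathbb E\sum_{j\le T+1}\omega_jN_j+\mathbb E\sum_{j\le T}\omega_jZ_j+\mathbb E[\omega_{T+1}Z_{T+1}].\tag{7}$$

We bound the three terms in turn. Let

$$W=\mathbb E\sum_{j\le T}\omega_j\rho_jb_j=\mathbb E\sum_{j\le T}\frac{B}{b_{j+1}}\,a_j\rho_j\le f.$$

In the first term, the cascade of purchase $j$ is counted with weight $\sum_{l>j}\omega_l=1-B/b_{j+1}$. This weight is known at the acceptance, and the expected size of the cascade at that moment is $a_j\rho_j$. So the first term is at most $f-W$.

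In the second term, $\omega_j$ is also known at the acceptance, so we may replace $Z_j$ by $X_j$. Lemmas 4 and 5 then give

$$\mathbb E\sum_{j\le T}\omega_jX_j\le(1+\eta)^3W+\frac{15\beta}{\eta}\,\mathrm{OPT}+\eta f.$$

For the third term there are two cases. If less than $d_m$ remains after the last purchase, then $\omega_{T+1}\le\beta$. Otherwise a full round ends without an acceptance. In that case every user with a finite threshold is already influenced, so $A^*\subseteq A$ and $Z_{T+1}=0$. The third term is therefore at most $\beta\,\mathrm{OPT}$.

Substitute these bounds into (7), and use $\beta\le\eta^2$, $W\le f$ and $(1+\eta)^3-1\le3.31\eta$. We get

$$\Big(\frac12-15\eta-\eta^2\Big)\,\mathrm{OPT}\le(1+4.31\eta)\,f.$$

This implies the theorem. $\Box$

The theorem covers any mixture of myopic and strategic users. It also holds for budgeted procurement with any monotone submodular set function $F$ with $F(\emptyset)=0$. For this, let $S$ be the current seed set, let $\Delta$ be the marginal value of $F$, omit pairs with $\Delta=0$, and take $N=F(S)$ and $Z=F(S^*\cup S)-F(S)$. Lemma 1 is then submodularity, and the remaining steps are the same.

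### 6.2. Optimality among Deterministic Policies

We next show that no other deterministic rule for ordering, repeating or withdrawing offers improves the constant.

**Theorem 3.** *Let $B=kd_m$ for an integer $k\ge1$, and let the network consist of $2k$ isolated users. For every deterministic policy $\pi$ there are commonly known thresholds and a pure equilibrium $\sigma$ with*

$$f(\pi,\sigma)\le\frac{\mathrm{OPT}}{2-1/\kappa-\beta}.$$

*Proof:* Let every user accept $d_m$ and nothing else. Then $\pi$ seeds a fixed set $S$ of $w\le k$ users. Give threshold $d_1$ to the users in $S$ and threshold $d_m$ to the others. Each user in $S$ earns $d_m-d_1$, which is the most she could ever earn. No other user can earn a positive amount. So this profile is an equilibrium, and its cascade is $w$.

The benchmark can seed $S$ for $wd_1$ and spend the rest on users outside $S$, of whom there are at least $k$. Thus $\mathrm{OPT}\ge w+k-w/\kappa-1$. If $w=0$ there is nothing to prove. Otherwise,

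$$\frac{\mathrm{OPT}}{w}\ge1-\frac1\kappa+\frac{k-1}{w}\ge2-\frac1\kappa-\frac1k.\qquad\Box$$

Condition (1) is compatible with arbitrarily large $\kappa$. The three theorems therefore apply to the same menus and budgets.

**Corollary 1.** *For every $\delta>0$ there are a menu and a budget for which the following hold, in the worst case over networks, priors and equilibria.*

1. *The ratio of $\pi^{\rm greedy}$ is at most $\delta$.*
2. *The ratio of $\pi^{\rm restart}$ is at least $\frac12-\delta$.*
3. *The ratio of every deterministic policy that does not know the prior is at most $\frac12+\delta$.*

*Proof:* Take $q$ large and $\eta$ small. Choose a menu from $1$ to $q^2$ that contains $q$ and meets (1), and let $B=kq^2$ with an integer $k\ge\eta^{-2}$. Apply Theorems 1, 2 and 3. $\Box$

Theorem 3 uses the fact that the winners of a deterministic policy can be predicted. Whether a randomized policy can guarantee $1-1/e$ in every equilibrium of this model remains open.
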